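# The Exact Regret Region of Hierarchical Principal-Agent Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning tasks are often delegated through several layers of self-interested parties. In the tree model of Scheid et al. (2025), each player learns her rewards from bandit feedback and pays her children to take the actions she recommends. The best known regret of a player at level $d$ is $\tilde O(T^{1-1/(2d^2)})$, which approaches linear as the hierarchy deepens. This paper shows that the deterioration is avoidable and determines the achievable rates. On any tree, individual regrets $\tilde O(T^{\kappa_v})$ and welfare regret $\tilde O(T^\gamma)$, with exponents in $[1/2,1]$, are simultaneously achievable if and only if
$$\max\{\kappa_u,\kappa_w\}+\tfrac12\min\{\kappa_u,\gamma\}\ge 1$$
for every parent $u$ and child $w$. In particular, the minimax individual regret is $\tilde\Theta(T^{2/3})$ at every depth. Welfare regret $\tilde O(\sqrt T)$ is also attainable, but it forces exponent $3/4$ on a vertex cover of the tree. The lower bound holds even for a central planner, while the matching algorithm is decentralized.

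## 1 Introduction

Machine learning systems increasingly rely on delegation. A platform pays contractors to train models, and the contractors pay others to collect data. A party in the middle is both an agent and a principal, and initially she does not know what her own actions are worth.

Scheid, Boursier, Durmus, Moulines and Jordan [1] model this situation as a bandit game on a tree. Each player offers each child a payment for taking a recommended action. Their algorithm MAIL gives a player at level $d$ regret $\tilde O(T^{1-1/(2d^2)})$ over $T$ rounds, where leaves have level 1. The exponent is $7/8$ at level 2 and $17/18$ at level 3. To our knowledge, no better rate has been obtained for this model. It has remained open whether the exponent must tend to 1 with the depth, and what the optimal rates are.

There are two difficulties. First, a learning child responds unreliably, so her parent adds a safety margin to each payment. The margin makes the parent less reliable in turn, and the losses compound. Second, the correct payment depends on the value of the child's best alternative. This value can be learned only by letting the child play an action that the parent may not want.

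In this paper, every player responds exactly to a frozen optimistic estimate of her subtree. Her parent can then recover her prices by bisection and needs no margin, which removes the first difficulty. The second difficulty is unavoidable, but its cost can be confined to one endpoint of each edge.

Our contributions are the following.

1. We prove a lower bound linking the regrets of a parent, her child and the social welfare. It holds on every edge of every tree (Theorem 1).
2. We design the Optimistic Re-pricing Algorithm (ORA), which uses only the offers and observations of the original model. A player's guarantee holds whatever the players outside her subtree do (Theorem 2).
3. We show that the two bounds match, which gives the exact region of achievable exponents (Theorem 3).
4. We deduce that the minimax individual regret is $\tilde\Theta(T^{2/3})$ at every depth, with the optimal dependence on the number of actions. We also determine the individual cost of $\tilde O(\sqrt T)$ welfare regret (Corollaries 1 and 2).

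Section 2 discusses earlier work, and Section 3 defines the model. Section 4 analyzes prices and proves the lower bound. Section 5 presents the algorithm, Section 6 analyzes it, and Section 7 concludes.

## 2 Related Works

### 2.1 Principal-Agent Bandits

Dogan et al. [2] and Scheid et al. [3] study a principal who pays one agent that knows its own rewards. The latter use binary search on the payments and obtain $\tilde O(\sqrt T)$ regret. When the agent is a black-box learner with regret $\tilde O(\sqrt T)$, Scheid et al. [4] obtain $\tilde O(T^{3/4})$. Liu and Ratliff [5] obtain $\tilde O(\sqrt T)$ for a greedy learning agent and $\tilde O(T^{2/3})$ for an exploring one, against a benchmark defined by the agent's empirical means.

The closest work is [1], whose model and regret definition we adopt. Besides analyzing MAIL, it shows that a child who spends her regret allowance adversarially forces additional regret on her parent [1, Theorem 5.1]. That result concerns a worst-case policy of the child. It does not limit what well-designed policies for all players can achieve.

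### 2.2 Learning Prices from Bandit Feedback

Kandasamy et al. [6] prove that a centralized mechanism learning VCG prices has regret $\tilde\Theta(T^{2/3})$, because prices depend on outcomes that are not socially optimal. They also shift regret between the seller and the agents through the choice of confidence bounds. Our lower bound uses the same obstruction, and our discounts play the role of their pricing choice. For frozen-payment procurement auctions, Chen et al. [7] find a trade-off between welfare regret and incentive error that contains the exponent pairs $(1/2,3/4)$ and $(2/3,2/3)$.

Bisection on payments appears in [1,3,4]. Cao et al. [8] alternate between bisecting a budget at the bottom of a three-layer market and recomputing the upper layers from the resulting prices. ORA repeats a loop of this kind. We also use upper confidence bounds [9], optimistic dynamic programming [10], and the idea of conveying estimates through actions in reserved rounds [11].

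The results in [2–7] concern a single layer of payments. Our problem is to control errors across arbitrarily many layers, without a mediator, while each player is held to her own rate.

## 3 System Model and Problem Formulation

We first describe the game and then define the regrets. Table 1 lists the main notation.

**Table 1.** Main notation.

| Notation | Meaning |
|---|---|
| $V,\ n,\ o,\ D$ | Players, their number, the root, and its level |
| $P(v),\ C(v),\ V_v$ | Parent, children and subtree of $v$ (with $v\in V_v$) |
| $\mathcal S_v$ | Local profiles of $v$, that is, $[K]^{1+\lvert C(v)\rvert}$ |
| $n_v,\ M_v,\ M$ | $\lvert V_v\rvert$, $\ \sum_{x\in V_v}\lvert\mathcal S_x\rvert$, and $M_o$ |
| $\theta_v,\ p_v$ | Mean rewards and true prices of $v$ |
| $\rho_v,\ \delta_v$ | Release probability and discount of $v$ |

### 3.1 Hierarchical Bandit Game

There are $n\ge2$ players on a rooted tree, each with action set $[K]$, where $K\ge2$. Leaves have level 1. The level of any other player is one more than the largest level of her children.

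A *local profile* $s=(a,b)\in\mathcal S_v$ consists of an action $a$ of $v$ and actions $b=(b_w)_{w\in C(v)}$ of her children. The mean rewards $\theta_v:\mathcal S_v\to[0,1]$ are unknown. The tree, $K$ and the horizon $T\ge2$ are known.

In round $t$, play proceeds from the root downward. Player $v$ receives an offer $(B_t^v,\tau_t^v)\in[K]\times[0,\infty)$, chooses an action $A_t^v$, and makes an offer to each child. The root's offer is always $(1,0)$. Player $v$ receives from her parent the payment
$$y_t^v=\tau_t^v\,\mathbf 1\{A_t^v=B_t^v\}.$$
At the end of the round, she observes her local profile $s_t^v$ and the reward $\theta_v(s_t^v)+z_t^v$. The noise variables are drawn independently of one another and of all earlier play, and satisfy $\mathbb E e^{\lambda z}\le e^{\lambda^2/2}$ for all real $\lambda$. An *instance* consists of the mean rewards and the noise laws.

### 3.2 Problem Formulation

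**Utility of a player.** From the leaves upward, define
$$\mu_v(a,b)=\theta_v(a,b)-\sum_{w\in C(v)}p_w(b_w),\qquad \mu_v^*(a)=\max_b\mu_v(a,b),\qquad p_v(a)=\max_{a'}\mu_v^*(a')-\mu_v^*(a).\tag{1}$$
The *price* $p_v(a)$ is the smallest payment that makes $a$ optimal for an informed player who pays her own children their prices.

**Regret of a player.** As in [1], let $R_v=\sum_{t\le T}r_t^v$, where
$$r_t^v=\max_a\big\{\mu_v^*(a)+\tau_t^v\mathbf 1\{a=B_t^v\}\big\}-\Big(\theta_v(s_t^v)+y_t^v-\sum_{w\in C(v)}y_t^w\Big).\tag{2}$$

**Regret of the welfare.** Let $R_{\rm sw}=\sum_{t\le T}\big(\mathrm{OPT}-\sum_v\theta_v(s_t^v)\big)$, where $\mathrm{OPT}$ is the largest total mean reward of an action profile.

**The problem.** For given policies, let $\mathcal R_v$ and $\mathcal R_{\rm sw}$ be the suprema of $\mathbb E R_v$ and $\mathbb E R_{\rm sw}$ over all instances.

**Definition 1.** Fix the tree and $K$. A pair $(\kappa,\gamma)\in[1/2,1]^V\times[1/2,1]$ is *achievable* if there are policies, depending on $T$, with $\mathcal R_v=\tilde O(T^{\kappa_v})$ for all $v$ and $\mathcal R_{\rm sw}=\tilde O(T^\gamma)$.

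The restriction to exponents at least $1/2$ is natural. Suppose that $\theta_v$ depends only on the action of one child and that all other mean rewards are constant. Then $R_v$ and $R_{\rm sw}$ are at least the regret of an ordinary bandit, which is $\Omega(\sqrt T)$ in the worst case [12, Theorem 15.2]. A leaf faces the same bound if her parent never pays.

## 4 Price Analysis

### 4.1 Strategy of Informed Players

Let $W_v(a)$ be the largest total mean reward of the players in $V_v$ when $v$ plays $a$, and let $W_v^*=\max_aW_v(a)$. Thus $W_o^*=\mathrm{OPT}$. Part (i) below is essentially [1, Lemma 4.1].

**Lemma 1.** *For any mean rewards in $[0,1]$, the following hold.*

*(i) $\mu_v^*(a)=W_v(a)-\sum_{w\in C(v)}W_w^*$ and $p_v(a)=W_v^*-W_v(a)$.*

*(ii) $\mu_v^*(a)\in[0,1]$ and $p_v(a)\in[0,1]$.*

*(iii) For every action profile $(A^v)$, with local profiles $(s^v)$,*
$$W_o^*-\sum_v\theta_v(s^v)=p_o(A^o)+\sum_v\big(\mu_v^*(A^v)-\mu_v(s^v)\big).$$

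*Proof.* We have $W_v(a)=\max_b\{\theta_v(a,b)+\sum_wW_w(b_w)\}$. If (i) holds for the children of $v$, then
$$\mu_v(a,b)=\theta_v(a,b)+\sum_wW_w(b_w)-\sum_wW_w^*.\tag{3}$$
Maximizing over $b$ proves (i) by induction.

Prices are nonnegative, so $\mu_v^*(a)\le1$. Every child has an action of price zero, so $\mu_v^*(a)\ge0$. This gives (ii).

By (i) and (3), the summand in (iii) equals $W_v(A^v)-\theta_v(s^v)-\sum_{w\in C(v)}W_w(A^w)$. The sum telescopes to $W_o(A^o)-\sum_v\theta_v(s^v)$. ∎

### 4.2 Constraint Analysis

If a child rarely plays her alternatives, nobody can know her price accurately. Then either she is underpaid or her parent overpays.

**Theorem 1.** *Let $w$ be a child of $u$. Put $F_w=(1-1/K)|\mathcal S_w|$ and $Q=\min\{\mathcal R_u,\mathcal R_{\rm sw}\}$. For any policies, even if they share all observations,*
$$\mathcal R_u+\mathcal R_w\ \ge\ \frac{T}{2\sqrt{4+Q/F_w}}.$$

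*Proof.* Let all noise be standard Gaussian. In instance $0$, player $u$ has mean reward 1 if $w$ plays action 1, and 0 otherwise. All other mean rewards equal $1/2$. Define
$$N=\sum_t\mathbf 1\{A_t^w\ne1\},\qquad Y=\sum_ty_t^w.$$
The children of $u$ have zero prices, so $\mu_u^*\equiv1$. Taking $a=A_t^u$ in (2) gives $R_u\ge N+Y$. Also $R_{\rm sw}=N$. Hence
$$\mathbb E_0[N+Y]\le\mathcal R_u,\qquad \mathbb E_0N\le Q.$$

There are $F_w$ local profiles of $w$ in which her own action differs from 1. One of them, say $s$, is played a number of times $N_s$ with $\mathbb E_0N_s\le Q/F_w$. Put $\Delta=(4+Q/F_w)^{-1/2}\le1/2$. Instance $1$ differs from instance $0$ only in that $\theta_w(s)=1/2+\Delta$.

In instance $1$, the children of $w$ still have zero prices. Taking $a=A_t^w$ in (2) gives $r_t^w\ge0$. When $A_t^w=1$, taking $a$ to be the action of $w$ in $s$ gives $r_t^w\ge\Delta-y_t^w$. Therefore
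$$R_w\ge Z:=\sum_t\mathbf 1\{A_t^w=1\}(\Delta-y_t^w)_+ .$$
On every history, $0\le Z\le\Delta T$ and $Z\ge\Delta(T-N)-Y\ge\Delta T-(N+Y)$.

By the chain rule, the relative entropy of the law of the full history under instance $0$ with respect to instance $1$ is $\Delta^2\mathbb E_0N_s/2\le1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. Thus
$$\mathcal R_w\ge\mathbb E_1Z\ge\mathbb E_0Z-\Delta T/2\ge\Delta T/2-\mathcal R_u.\qquad∎$$

## 5 Algorithm Design

We first define the estimates and the response rule. We then give a search routine that passes prices up the tree, followed by the full algorithm. Throughout,
$$\Lambda=\ln(4MT^2),\qquad L=\lceil\sqrt T\rceil,\qquad q=\lceil\log_2T\rceil,\qquad \mathcal G=\{0,2^{-q},2\cdot2^{-q},\dots,1\}.$$
Time is divided into batches. A batch has $H=(D-1)K(q+1)$ *search rounds* followed by $L$ *trading rounds*. Play stops at time $T$, so at most $L$ batches begin.

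### 5.1 Optimistic Prices

Let $N_{v,k}(s)$ be the number of trading rounds before batch $k$ in which $v$ had local profile $s$. Let $\hat\theta_{v,k}(s)$ be her average reward in those rounds. She maintains an index, initially $\bar\theta_{v,0}\equiv1$. If $N_{v,k}(s)=0$, the index of $s$ is unchanged. Otherwise,
$$\bar\theta_{v,k}(s)=\min\Big(\{\bar\theta_{v,k-1}(s)\}\cup\big\{g\in\mathcal G:\ g\ge\hat\theta_{v,k}(s)+\sqrt{2\Lambda/N_{v,k}(s)}\big\}\Big).\tag{4}$$
The indices lie in $\mathcal G$ and do not increase with $k$.

We write $\bar\mu,\bar p,\bar W$ for the quantities of Sections 3 and 4 computed from $\bar\theta_{\cdot,k}$, and omit $k$ when it is clear. Lemma 1 applies to them. In particular, each $\bar p_v(a)$ lies in $[0,1]$ and is a multiple of $2^{-q}$, so it belongs to $\mathcal G$.

Let $a_v^\circ$ be the first action with $\bar p_v(a_v^\circ)=0$. Let $b_v(a)$ be the first maximizer of $\bar\mu_v(a,\cdot)$. Given a discount $\delta\ge0$, player $v$ answers an offer $(B,\tau)$ by the rule
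$$\text{play }B\ \text{ if }\ \tau\ge\bar p_v(B)-\delta,\qquad\text{otherwise play }a_v^\circ.\tag{5}$$
A rejection implies $\bar p_v(B)>0$, and hence $B\ne a_v^\circ$. The parent can therefore see whether her offer was accepted.

### 5.2 Price Search

**Algorithm 1: Price Search Algorithm (PSA), for player $v$**

1. If $v$ is a leaf, compute $\bar p_v$ from (1) and the current indices.
2. For each stage $\ell=2,\dots,D$, lasting $K(q+1)$ rounds, do lines 3–5.
3. Answer every offer by (5), with $\delta=0$ and the most recently computed price list (initially all zeros).
4. If $v$ has level $\ell$, then for each $b\in[K]$ spend $q+1$ rounds bisecting for the smallest $\tau\in\mathcal G$ at which child $w$ accepts $(b,\tau)$. Do this for all children in parallel, and record the result as $\bar p_w(b)$. Then compute $\bar\mu_v$ and $\bar p_v$ from (1) and the current indices.
5. If $v$ has another level, offer $(1,0)$ to every child.

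**Lemma 2.** *If all players in $V_v$ run PSA, each of them obtains her own price list $\bar p$ and those of her children exactly.*

*Proof.* We use induction on the level. Leaves are correct by line 1. Before stage $\ell$, every child $w$ of a player at level $\ell$ has computed her current list. During the stage she accepts $(b,\tau)$ exactly when $\tau\ge\bar p_w(b)$. The threshold is one of the $2^q+1$ points of $\mathcal G$, so $q+1$ comparisons identify it. Equation (1) then gives the parent's list. ∎

### 5.3 Iterative Process

ORA has two public design choices. The first is a *release probability* $\rho_v$ for each player. It is zero for leaves, and it must satisfy
$$\rho_v\ge\frac{8\Lambda}{\sqrt T}\ \text{ for every non-leaf }v,\qquad\sum_v\rho_v\le\frac12.\tag{6}$$
The second is a set $\Gamma\subseteq V\setminus\{o\}$ of *discounting* players. For $w\neq o$, put
$$\varepsilon_w(k)=\frac{2M_w}{k}+32\sqrt{\frac{\Lambda n_wM_w}{\rho_{P(w)}Lk}}.\tag{7}$$
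Set $\delta_w(k)=\varepsilon_w(k)$ for $w\in\Gamma$, and $\delta_w(k)=0$ for all other players.

**Algorithm 2: Optimistic Re-pricing Algorithm (ORA), for player $v$**

1. At the start of batch $k$, update the indices by (4) and run PSA.
2. In each trading round $t$ of the batch, do lines 3–6.
3. Choose $A_t^v$ by (5), with discount $\delta_v(k)$.
4. Toss a fresh private coin that shows heads with probability $\rho_v$.
5. On heads, *release* the children: offer $(a_w^\circ,0)$ to each child $w$.
6. On tails, let $b=b_v(A_t^v)$ and offer $\big(b_w,(\bar p_w(b_w)-\delta_w(k))_+\big)$ to each child $w$.

By (5), every offer made in lines 5 and 6 is accepted. Line 5 lets each child test the action that she believes to be best, which corrects her prices over time. Releases are random so that a parent cannot time her requests to coincide with releases further down the tree. The set $\Gamma$ decides which endpoint of each edge pays for the remaining price error.

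## 6 Performance Analysis

### 6.1 Setup

Fix a player $v$, and suppose that all players in $V_v$ run ORA. The other players may know the instance and act arbitrarily, except that they cannot foresee coins or noise. Put
$$\beta(N)=\min\{1,4\sqrt{\Lambda/N}\},\qquad\beta(0)=1,$$
and let $k(t)$ be the batch containing round $t$.

For $x\in V_v$, the *plan* $\sigma_k(x,a)$ is the action profile on $V_x$ in which $x$ plays $a$, her children play $b_x(a)$, and so on downward. By (3) and induction, its total index is $\bar W_x(a)$. If $x$ plays $a$ in a trading round and nobody in $V_x$ releases, then $V_x$ plays this plan.

For a trading round $t$, let $\sigma^x$ be the local profile of $x$ in the plan $\sigma_{k(t)}(v,A_t^v)$. Define
$$U_t=\sum_{x\in V_v}\beta\big(N_{x,k(t)}(\sigma^x)\big),\qquad I_t=\mathbf 1\{\text{nobody in }V_v\text{ releases in round }t\}.$$
A trading round is *clean for* a child $w$ of $v$ if $v$ releases and nobody in $V_w$ does. Sums involving $U_t$ run over trading rounds.

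**Lemma 3.** *With probability at least $1-1/T$, all of the following hold.*

*(a) $0\le\bar\theta_{x,k}(s)-\theta_x(s)\le\beta(N_{x,k}(s))$ for all $x\in V_v$, $s$ and $k$.*

*(b) For each $w\in C(v)$, every completed batch has at least $\rho_vL/8$ rounds that are clean for $w$.*

*(c) Player $v$ releases at most $2\rho_vT+\Lambda$ times.*

*(d) $\sum_tU_t\le4\sum_tU_tI_t+4n_v\Lambda$.*

*Proof.* A local profile is chosen before its noise is drawn. By the sub-Gaussian martingale bound, the first $i$ noise terms at a given pair $(x,s)$ have an average exceeding $\sqrt{2\Lambda/i}$ in absolute value with probability at most $2e^{-\Lambda}$. Exclude these events for all $x$, $s$ and $i\le T$. Then (4) gives $\bar\theta\ge\theta$. For $N=N_{x,k}(s)\ge1$, it also gives
$$\bar\theta-\theta\le2\sqrt{2\Lambda/N}+1/T\le4\sqrt{\Lambda/N}.$$
Since $\bar\theta-\theta\le1$ always, (a) follows.

Next, let $X_i\in[0,c]$ be a finite adapted sequence with conditional means $\nu_i$. For $x\in[0,1]$, we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence $\exp(\sum_i(\nu_i/2-X_i)/c)$ and $\exp(\sum_i(X_i-2\nu_i)/c)$ both have expectation at most 1. By Markov's inequality, each of the bounds
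$$\sum_i\nu_i\le2\sum_iX_i+2c\Lambda,\qquad\sum_iX_i\le2\sum_i\nu_i+c\Lambda\tag{8}$$
fails with probability at most $e^{-\Lambda}$.

By (6), a trading round is clean for $w$ with probability at least $\rho_v/2$. The first bound in (8) gives at least $\rho_vL/4-\Lambda\ge\rho_vL/8$ clean rounds in a batch, which is (b). The second bound gives (c).

The value $U_t\in[0,n_v]$ is determined before the coins of $V_v$ are tossed in round $t$. Conditionally on everything before those tosses, $I_t=1$ with probability at least $1/2$. The first bound in (8), applied to $U_tI_t$, gives (d).

The total failure probability is at most $(2MT+nT+2)e^{-\Lambda}\le1/T$. ∎

**Lemma 4.** *Let $J$ be a set of trading rounds with at most $m$ rounds in each batch. For every $w\in V_v$,*
$$\sum_{t\in J}\sum_{x\in V_w}\beta\big(N_{x,k(t)}(s_t^x)\big)\le mM_w+8\sqrt{\Lambda n_wM_w|J|}.$$

*Proof.* Fix $(x,s)$, and let $j_{x,s}$ be the number of rounds in $J$ with $s_t^x=s$. At the $i$-th such round, at least $i-m$ of these rounds lie in earlier batches, so $N_{x,k(t)}(s)\ge i-m$. The pair therefore contributes at most
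$$m+\sum_{i\le j_{x,s}}4\sqrt{\Lambda/i}\le m+8\sqrt{\Lambda j_{x,s}}.$$
There are $M_w$ pairs, and $\sum_{x,s}j_{x,s}=n_w|J|$. The Cauchy–Schwarz inequality completes the proof. ∎

### 6.2 Convergence Analysis

Let $O_{w,k}=\bar W^*_{w,k}-W_w^*$ be the amount by which $w$ overestimates the best value of her subtree. Under Lemma 3(a), we have $\bar W_w(b)\ge W_w(b)$. Lemma 1(i) then gives
$$\bar p_w(b)\le p_w(b)+O_{w,k}\quad\text{for every action }b.\tag{9}$$
Thus one number controls the overpricing of all her actions. Releases make this number small.

**Lemma 5.** *On the event of Lemma 3, $O_{w,k}\le\varepsilon_w(k)$ for every $w\in C(v)$ and every batch $k$.*

*Proof.* For $k=1$, we have $O_{w,1}\le n_w\le\varepsilon_w(1)$. Let $k\ge2$ and $m=\lceil\rho_vL/8\rceil$. By Lemma 3(b), we can form a set $J$ by choosing $m$ rounds clean for $w$ from each batch $j<k$.

In a chosen round $t$ of batch $j$, the subtree $V_w$ plays $\sigma_j(w,a_w^\circ)$. This profile has total index $\bar W^*_{w,j}$ and total mean reward at most $W_w^*$. Since the indices do not increase, Lemma 3(a) gives
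$$O_{w,k}\le O_{w,j}\le\sum_{x\in V_w}\beta\big(N_{x,j}(s_t^x)\big).$$
Averaging over $J$ and applying Lemma 4,
$$O_{w,k}\le\frac{M_w}{k-1}+8\sqrt{\frac{\Lambda n_wM_w}{m(k-1)}}.$$
Now use $k-1\ge k/2$ and $m\ge\rho_vL/8$. ∎

### 6.3 Regret Analysis

The next lemma is the reason that losses do not compound. The regrets and discounts of the players further down the tree do not appear in it.

**Lemma 6.** *In every round, $r_t^v\le2+\sum_{w\in C(v)}y_t^w\le2+|C(v)|$. If Lemma 3(a) holds and $t$ is a trading round of batch $k$ in which $v$ does not release, then*
$$r_t^v\le U_t+\delta_v(k)+\sum_{w\in C(v)}\big(O_{w,k}-\delta_w(k)\big)_+ .$$

*Proof.* Write $(B,\tau)$ for the offer to $v$. She rejects only if $\tau<1$, so $\tau-y_t^v\le1$. Moreover, $\mu_v^*\le1$, $\theta_v\ge0$, and her own offers are at most 1. The first claim follows from (2).

For the second claim, put $a=A_t^v$ and $b=b_v(a)$. The children play $b$. By Lemma 1(i),
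$$r_t^v=\Big[\max_{a'}\big\{W_v(a')+\tau\mathbf 1\{a'=B\}\big\}-y_t^v\Big]-\Big[\theta_v(a,b)+\sum_wW_w(b_w)\Big]+\sum_w\big(y_t^w-p_w(b_w)\big).$$

Since $W_v\le\bar W_v$, the first bracket is at most $\bar W_v^*+(\tau-\bar p_v(B))_+-y_t^v$. If $v$ rejects, this equals $\bar W_v^*=\bar W_v(a)$. If she accepts, it equals $\bar W_v(a)+(\bar p_v(B)-\tau)_+$. In both cases it is at most $\bar W_v(a)+\delta_v(k)$.

The second bracket is at least the total mean reward of the plan $\sigma_k(v,a)$. By Lemma 3(a), this is at least $\bar W_v(a)-U_t$.

Finally, (9) and $p_w\ge0$ give
$$y_t^w=\big(\bar p_w(b_w)-\delta_w(k)\big)_+\le p_w(b_w)+\big(O_{w,k}-\delta_w(k)\big)_+ .$$
Combining the three bounds proves the claim. ∎

Identify each edge with its lower endpoint $w$. We *charge* the edge to $w$ if $w\in\Gamma$, and to $P(w)$ otherwise. The set of edges charged to $v$ is
$$\mathcal I(v)=(\{v\}\cap\Gamma)\cup(C(v)\setminus\Gamma).$$

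**Theorem 2.** *Assume (6). If all players in $V_v$ run ORA, then, whatever the others do, with probability at least $1-1/T$,*
$$R_v\le32D\Lambda M_v\sqrt T+4\rho_vT+128\sum_{w\in\mathcal I(v)}\sqrt{\frac{\Lambda n_wM_wT}{\rho_{P(w)}}}.\tag{10}$$
*If all players run ORA, then with probability at least $1-1/T$,*
$$R_{\rm sw}\le8D\Lambda M\sqrt T+2T\sum_v\rho_v.\tag{11}$$
*Both bounds hold in expectation after adding $n+1$.*

*Proof.* We use the inequalities $L\le2\sqrt T$, $q+1\le\Lambda$, $1+\ln L\le\Lambda$ and $n_v\le M_v$. For (10), work on the event of Lemma 3.

*Search rounds.* There are at most $HL\le2DK\Lambda\sqrt T$ of them, and each costs at most $2+|C(v)|$. Since $(2+|C(v)|)K\le2|\mathcal S_v|$, their total cost is at most $4D\Lambda M_v\sqrt T$.

*Release rounds.* Player $v$ pays nothing in these rounds, so each costs at most 2. By Lemma 3(c), their total cost is at most $4\rho_vT+2\Lambda$.

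*Other trading rounds.* By Lemmas 5 and 6, each costs at most
$$U_t+\sum_{w\in\mathcal I(v)}\varepsilon_w(k(t)).$$
When $I_t=1$, the plan defining $U_t$ is the profile actually played. Lemma 3(d) and Lemma 4 with $m=L$ therefore give
$$\sum_tU_t\le4\big(LM_v+8\sqrt{\Lambda n_vM_vT}\big)+4n_v\Lambda\le44\Lambda M_v\sqrt T.$$
Each charged edge $w$ contributes at most
$$L\sum_{k\le L}\varepsilon_w(k)\le4\Lambda M_w\sqrt T+128\sqrt{\Lambda n_wM_wT/\rho_{P(w)}}.$$
Also $\sum_{w\in\mathcal I(v)}M_w\le2M_v$. The total coefficient of $\Lambda M_v\sqrt T$ is thus at most $4D+2+44+8$. This is at most $32D$ because $D\ge2$, and (10) follows.

*Welfare.* Suppose that Lemma 3(a) holds for the root and that Lemma 3(c) holds for every player. The failure probability is at most $(2MT+n)e^{-\Lambda}\le1/T$.

In a trading round, apply Lemma 1(iii) to the indices. The root plays an action with $\bar p_o=0$. A player who does not release contributes zero to the sum. A player $x$ who releases contributes at most 1, because $\bar\mu_x^*\le1$ and her children play actions with $\bar p=0$. Since $\mathrm{OPT}\le\bar W_o^*$, the welfare loss in the round is at most the number of releases plus $\sum_x\beta(N_{x,k(t)}(s_t^x))$.

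A search round loses at most $n$. Lemma 4 now gives
$$R_{\rm sw}\le2T\sum_v\rho_v+n\Lambda+LM+8\sqrt{\Lambda nMT}+nHL.$$
Since $nK\le M$, the last four terms sum to at most $(11+2D)\Lambda M\sqrt T\le8D\Lambda M\sqrt T$. This proves (11).

Finally, $R_v$ and $R_{\rm sw}$ never exceed $(n+1)T$, which gives the bounds in expectation. ∎

### 6.4 The Achievable Region

**Theorem 3.** *On any tree, $(\kappa,\gamma)\in[1/2,1]^V\times[1/2,1]$ is achievable if and only if, for every parent $u$ and child $w$,*
$$\max\{\kappa_u,\kappa_w\}+\tfrac12\min\{\kappa_u,\gamma\}\ge1.\tag{12}$$
*Every achievable pair is achieved by ORA.*

*Proof.* Suppose that the pair is achievable. By Theorem 1,
$$T/2\le(\mathcal R_u+\mathcal R_w)\sqrt{4+Q/F_w}=\tilde O\big(T^{\max\{\kappa_u,\kappa_w\}+\min\{\kappa_u,\gamma\}/2}\big).$$
Letting $T\to\infty$ gives (12).

Conversely, assume (12). For each non-leaf $u$, put $e_u=\min\{\kappa_u,\gamma\}$, and choose
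$$\rho_u=\min\Big\{\frac1{2n},\ 8\Lambda T^{e_u-1}\Big\},\qquad\Gamma=\{w\ne o:\kappa_w>\kappa_{P(w)}\}.$$
Since $e_u\ge1/2$, condition (6) holds for all large $T$. We have $\rho_uT\le8\Lambda T^{e_u}$, which meets both the target of $u$ and the welfare target.

We also have $\rho_u\ge T^{e_u-1}/(2n)$. An edge from $u$ to $w$ therefore contributes $\tilde O(T^{1-e_u/2})$ to (10). It is charged to an endpoint whose exponent is $\max\{\kappa_u,\kappa_w\}$, and this is at least $1-e_u/2$ by (12). The remaining terms in (10) and (11) are $\tilde O(\sqrt T)$. ∎

For a common guarantee to all players, we can also identify the dependence on the number of actions. Let $S=\max_{w\ne o}|\mathcal S_w|$. For example, $S=K^{c+1}$ on a complete $c$-ary tree with $D\ge3$.

**Corollary 1.** *There is a universal polynomial $T_0$ such that, on every tree and for $T\ge T_0(M)$,*
$$\tfrac1{10}\,S^{1/3}T^{2/3}\ \le\ \inf_{\rm policies}\ \max_v\mathcal R_v\ \le\ 134\,(\Lambda n^2S)^{1/3}T^{2/3}.$$

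*Proof.* For the upper bound, take $\Gamma=\emptyset$, and take $\rho_u=(\Lambda n^2S/T)^{1/3}$ for every non-leaf $u$. Since $M_w\le n_wS$ for $w\ne o$, we have $\sum_{w\in C(v)}\sqrt{n_wM_w}\le n\sqrt S$. The last two terms of (10) then sum to at most $132(\Lambda n^2S)^{1/3}T^{2/3}$.

The numbers $n$, $D$ and $S$ are at most $M$. Hence, once $T$ exceeds a fixed polynomial in $M$, condition (6) holds, and both $32D\Lambda M\sqrt T$ and $n+1$ are at most $(\Lambda n^2S)^{1/3}T^{2/3}$.

For the lower bound, let $R=\max_v\mathcal R_v$. Apply Theorem 1 to a non-root player $w$ with $|\mathcal S_w|=S$, so that $F_w\ge S/2$. This gives $4R\sqrt{4+2R/S}\ge T$. If $R\le S$, then $R\ge T/10$, which suffices because $T\ge S$. If $R>S$, then $4R\sqrt{6R/S}\ge T$, so $R\ge(S/96)^{1/3}T^{2/3}$. ∎

**Corollary 2.** *The pair $(\kappa,1/2)$ is achievable if and only if $\{v:\kappa_v\ge3/4\}$ is a vertex cover of the tree. In particular, the welfare and any set of players containing no parent–child pair can have regret $\tilde O(\sqrt T)$, while all other players have regret $\tilde O(T^{3/4})$.*

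*Proof.* For $\gamma=1/2$, condition (12) reads $\max\{\kappa_u,\kappa_w\}\ge3/4$. ∎

### 6.5 Comparison

Table 2 compares three points of the region with MAIL. The individual rates for MAIL are those of [1, Theorem 4.7], in which every player runs that algorithm. Its welfare guarantee is [1, Corollary 4.8].

**Table 2.** Regret exponents. The last row is for a chain or a complete tree.

| Policies | Leaves | Level 2 | Level 3 | Level $d\ge2$ | Welfare |
|---|---|---|---|---|---|
| MAIL [1] | $1/2$ | $7/8$ | $17/18$ | $1-1/(2d^2)$ | $o(T)$ regret |
| ORA | $1/2$ | $2/3$ | $2/3$ | $2/3$ | $2/3$ |
| ORA | $1/2$ | $3/4$ | $3/4$ | $3/4$ | $1/2$ |
| ORA | $1/2$ | $3/4$ | $1/2$ | $1/2$ for odd $d$, $3/4$ for even $d$ | $1/2$ |

Each ORA row improves the exponent of every non-leaf player. By choosing the parity in Corollary 2, the root of an arbitrarily deep tree can have regret $\tilde O(\sqrt T)$.

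The region is not convex. For two players and $\gamma=1$, the parent–child pairs $(2/3,1/2)$ and $(1/2,3/4)$ satisfy (12), but their midpoint does not.

The one-step analysis of MAIL allows any children that satisfy a regret condition. Theorem 2 instead requires a player's descendants to run ORA on a common schedule. As in [1], we assume that players follow their learning policies and do not manipulate their parents, and we make no equilibrium claim about those policies.

## 7 Conclusion

We determined the achievable regret exponents of hierarchical principal-agent bandits on every tree. The only obstruction is one inequality per edge, and a decentralized algorithm attains the whole region. Depth therefore has no effect on the optimal exponent of the largest individual regret, which is $2/3$. Two questions remain open: closing the factor $n^{2/3}$ between the bounds of Corollary 1, and finding the region when some players are arbitrary no-regret learners.

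## References

1. Scheid, A., Boursier, E., Durmus, A., Moulines, E., Jordan, M.I.: Online decision-making in tree-like multi-agent games with transfers. arXiv:2501.19388 (2025)
2. Dogan, I., Shen, Z.-J.M., Aswani, A.: Repeated principal-agent games with unobserved agent rewards and perfect-knowledge agents. arXiv preprint (2023)
3. Scheid, A., Tiapkin, D., Boursier, E., et al.: Incentivized learning in principal-agent bandit games. In: ICML (2024)
4. Scheid, A., Capitaine, A., Boursier, E., Moulines, E., Jordan, M.I., Durmus, A.: Learning to mitigate externalities: the Coase theorem with hindsight rationality. In: NeurIPS (2024)
5. Liu, J., Ratliff, L.J.: Principal-agent bandit games with self-interested and exploratory learning agents. In: ICML (2025)
6. Kandasamy, K., Gonzalez, J.E., Jordan, M.I., Stoica, I.: VCG mechanism design with unknown agent values under stochastic bandit feedback. Journal of Machine Learning Research **24** (2023)
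7. Chen, Y., Feng, S., Zhao, S.: Contextual procurement auctions with bandit learning. arXiv:2607.05813 (2026)
8. Cao, J., Gao, Y., Huang, J.: A service-oriented adaptive hierarchical incentive mechanism for federated learning. arXiv:2509.10512 (2025)
9. Auer, P., Cesa-Bianchi, N., Fischer, P.: Finite-time analysis of the multiarmed bandit problem. Machine Learning **47**, 235–256 (2002)
10. Azar, M.G., Osband, I., Munos, R.: Minimax regret bounds for reinforcement learning. In: ICML (2017)
11. Boursier, E., Perchet, V.: SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. In: NeurIPS (2019)
12. Lattimore, T., Szepesvári, C.: Bandit Algorithms. Cambridge University Press (2020)
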